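\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\spn}{span}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
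\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{Stochastic Monotone Inclusions driven by one additive noise path:\\ the critical decay exponents $1/2$ and $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each fixed maximal monotone operator on $\R^d$ with a zero, Brownian noise of square-integrable intensity almost surely preserves the convergence properties of the flow. We ask whether one exceptional null set can serve for all operators. For finite-dimensional additive noise of intensity $(1+t)^{-\alpha}$, this is true for all maximal monotone operators with a zero on Euclidean spaces if and only if $\alpha>1/2$. For Lipschitz monotone operators with a zero on Hilbert spaces, it is true if and only if $\alpha>2/3$. When $1/2<\alpha\le 2/3$, we construct for almost every noise path an operator whose deterministic trajectories all converge weakly, while all perturbed trajectories and their averages escape to infinity. In $\R^d$, with $d$ large, the construction gives excursions of size $d^{1-3\alpha/2}/\log^2 d$. Hence the known dimension-free bounds cannot be made uniform in the operator.
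\end{abstract}

\section{Introduction}
Let $A$ be a maximal monotone operator on a real Hilbert space $\HH$, with $\Sol:=A^{-1}(0)\neq\emptyset$. The trajectories of
\begin{equation}\label{det}
-x'(t)\in A(x(t)),\qquad x(0)\in\cl\dom A,
\end{equation}
are bounded, and their averages converge weakly to $\Sol$. For many operators, subdifferentials among them, the trajectories themselves converge weakly (see, e.g., \cite{BB,Brezis,Bruck,PS}). Errors in the evaluation of $A$ are commonly modeled by the stochastic differential inclusion (SDI)
\begin{equation}\label{SDI}
dX_t\in-A(X_t)\,dt+\Sigma\,\sigma(t)\,dB_t,\qquad X_0\in\cl\dom A.
\end{equation}
Here $B$ is an $\ell$-dimensional Brownian motion, $\sigma\colon\R_+\to\R^{\ell\times\ell}$ is deterministic, measurable and bounded, and $\Sigma\colon\R^\ell\to\HH$ is linear with operator norm at most one.

Garrido, P\'erez-Aros and Staudigl \cite{GPS} proved that, for $\HH=\R^d$, the condition $\sigma\in L^2$ suffices to carry these properties over to \eqref{SDI}, with no assumption on the domain of $A$. Almost surely the solution is bounded and its average converges \cite[Theorem 4.1]{GPS}. The solution itself converges if every trajectory of \eqref{det} does \cite[Theorem 4.2]{GPS}. Their theory also covers state-dependent noise, and their bound on $\E\sup_t\|X_t-x^\star\|^2$ involves neither $A$ nor $d$. Related results for more structured problems appear in \cite{BS,Luke,MFA}.

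In these results the operator is fixed first, and the exceptional null set depends on it. With additive noise, however, \eqref{SDI} can be solved path by path. It is therefore natural to ask whether convergence is a property of the noise path alone:
\begin{center}
\emph{Does almost every path work for all operators at once?}
\end{center}
Such a statement is needed when one random seed is shared by a continuum of problems, or when the operator is built from the same randomness as the noise. Martingale arguments do not apply there. We answer the question for the intensities $\sigma(t)=(1+t)^{-\alpha}\Id$, which are square integrable exactly when $\alpha>1/2$.

Our main result is a counterexample in the range $1/2<\alpha\le2/3$. For almost every path we construct a $3$-Lipschitz monotone operator on a Hilbert space whose deterministic trajectories all converge weakly to zeros, while every solution of \eqref{SDI} and its average tend to infinity (Theorem \ref{thm:lower}). The example has quantitative consequences in the setting of \cite{GPS}. For large $d$, some $3$-Lipschitz monotone operator on $\R^d$ drives a solution started at an equilibrium to distance $d^{1-3\alpha/2}/\log^2d$ (Corollary \ref{cor:finite}). These operators depend on the path, so they do not contradict \cite{GPS}.

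We then show that the counterexample is optimal in two respects. First, if $\alpha>2/3$, a single null set serves for all Lipschitz monotone operators with a zero on all Hilbert spaces. For $1/2<\alpha\le2/3$, the escape rate of the example is the largest possible in this class, up to logarithms (Theorem \ref{thm:upper}). Second, unbounded dimension is essential. If $\|\sigma(t)\|=O(t^{-1/2}\log^{-\beta}t)$ with $\beta>4$, a single null set serves for all maximal monotone operators with a zero on all spaces $\R^d$ (Theorem \ref{thm:fixed}). Square integrability alone is not enough for this, even in the plane (Example \ref{ex:plane}). Since $A=0$ rules out $\alpha\le1/2$, the two critical exponents are $2/3$ and $1/2$.

The closest earlier work concerns linear operators. Randomly weighted series of linear contractions converge outside a null set that does not depend on the contraction \cite{PSW,BW,CC}. The spectral theorem reduces that problem to the estimates of Salem and Zygmund \cite{SZ} for random trigonometric polynomials, and the critical exponent is $1/2$ in every dimension. For general nonlinear operators, the pathwise criterion known to us is integrability of the perturbation \cite{Brezis,PS}. It requires a driving path of finite variation and so excludes Brownian noise.

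Section \ref{sec:prelim} collects notation and standard tools, and Section \ref{sec:lower} contains the counterexamples. Section \ref{sec:criterion} reduces convergence to an estimate on dyadic time intervals. That estimate is proved for Lipschitz operators in Section \ref{sec:upper} and in fixed dimension in Section \ref{sec:fixed}.

\section{Notation and Preliminaries}\label{sec:prelim}
We write $a\lesssim b$ when $a\le Cb$, where the dependence of $C$ is specified in each proof. We set $w_t:=\int_0^t\sigma(s)\,dB_s$ and $\overline X_t:=\frac1t\int_0^tX_s\,ds$. The total variation of a path $Y$ on its interval of definition is $|Y|$.

\subsection{Pathwise solutions}
We consider two classes of operators: maximal monotone operators on $\R^d$, and monotone Lipschitz maps $A\colon\HH\to\HH$. Let $P$ be the orthogonal projection onto $\spn(\dom A-\dom A)$, and let $z$ be a continuous path in the range of $P$ with $z_0=0$. A \emph{solution driven by $z$} is a pair $(X,Y)$ of continuous paths, with $X_t\in\cl\dom A$ and $Y$ of locally bounded variation, such that
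\[
X_t=X_0-Y_t+z_t,\qquad \ip{X_t-u}{dY_t-v\,dt}\ge0\quad\text{for all }(u,v)\in\gph A .
\]
There is exactly one solution for each $X_0\in\cl\dom A$. In the Lipschitz case it is given by Picard iteration, and $dY_t=A(X_t)\,dt$. In $\R^d$ it is given by C\'epa's theorem \cite{Cepa}, applied in the affine hull of $\dom A$ as in \cite[Theorem 3.2]{GPS}.

A solution of \eqref{SDI} is a solution driven by $P\Sigma w$. For a deterministic operator on $\R^d$ this agrees with \cite[Definition 3.1]{GPS}, the orthogonal martingale being $(P-\Id)\Sigma w$. For $z=0$ we obtain the orbits of the contraction semigroup $S_A(t)$ of \eqref{det}.

Time shifts of solutions are solutions. Any two solutions for the same operator, whatever their driving paths, satisfy
\begin{equation}\label{mono}
\ip{X_t-X'_t}{dY_t-dY'_t}\ge0
\end{equation}
(see \cite[Proposition 6.17]{PR}). In particular, the distance between two solutions with the same driving path is nonincreasing. In $\R^d$ there are $a\in\R^d$ and $c_1,c_2>0$, depending only on $A$, such that every solution on $[0,T]$ satisfies (see \cite[Section 4]{Cepa})
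\begin{equation}\label{cepa}
c_1|Y|\le\int_0^T\ip{X_t-a}{dY_t}+c_2\int_0^T(1+\|X_t-a\|)\,dt .
\end{equation}

\subsection{Gaussian estimates}
Let $\Pi$ be a real random variable in the sum of the Wiener chaoses of order at most two, with standard deviation $\sd\Pi$. Let $\Xi$ be a centered Gaussian vector in a Hilbert space. There is an absolute constant $C$ such that, for $x\ge1$,
\begin{equation}\label{tail}
\PP\big(|\Pi-\E\Pi|>Cx\sd\Pi\big)\le e^{-x},\qquad \PP\big(\|\Xi\|^2>Cx\,\E\|\Xi\|^2\big)\le e^{-x}.
\end{equation}
For $\ell=1$ and deterministic square-integrable Hilbert-valued functions $f,g$, we also have
\begin{equation}\label{var}
\operatorname{Var}\Big\langle\int f\,dB,\int g\,dB\Big\rangle\le2\iint\ip{f(u)}{g(v)}^2\,du\,dv .
\end{equation}
We refer to \cite[Chapters 6 and 7]{Janson} for these facts.

Let $T=2^k$, and let $\bar\sigma=\bar\sigma_k>0$ be a deterministic bound for $\|\sigma\|$ on $[T,2T]$. The exponential martingale inequality and the Borel--Cantelli lemma show that, almost surely, for all large $k$ and all powers of two $\tau\in[1/T,T]$,
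\begin{equation}\label{modulus}
\sup\{\|w_t-w_s\|: s,t\in[T,2T],\ |t-s|\le\tau\}\le C_\ell\,\bar\sigma\sqrt{\tau\log T}.
\end{equation}

\subsection{Almost-orbits}
Following \cite{MK}, a continuous path $X$ in $\cl\dom A$ is an \emph{almost-orbit} if
\[
\delta_s:=\sup_{t\ge s}\|X_t-S_A(t-s)X_s\|\to0\qquad\text{as }s\to\infty .
\]
This property implies the almost sure conclusions of \cite[Theorems 4.1 and 4.2]{GPS}.

\begin{lemma}\label{lem:ao}
Let $\Sol\ne\emptyset$ and let $X$ be an almost-orbit. Then,
\begin{enumerate}[label=(\alph*)]
\item $\lim_{t\to\infty}\|X_t-x^\star\|$ exists for every $x^\star\in\Sol$.
\item $\overline X_t$ converges weakly to a point of $\Sol$.
\item If every trajectory of \eqref{det} converges weakly (resp.\ strongly) to a point of $\Sol$, then so does $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The distance from an orbit to $x^\star$ is nonincreasing, so the upper and lower limits in (a) differ by at most $2\delta_s$. In (c), the limits $y_s\in\Sol$ of $S_A(\cdot)X_s$ satisfy $\|y_s-y_{s'}\|\le\delta_s+\delta_{s'}$. They therefore converge to a point of $\Sol$, which is the limit of $X$. The same argument proves (b), because averages of orbits converge weakly to points of $\Sol$ \cite{BB}.
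\end{proof}

\section{Counterexamples and Lower Bounds}\label{sec:lower}
In this section $\ell=1$, and $\Sigma$ is identified with a vector of $\HH$. We first observe that $\sigma\in L^2$ does not give a common null set, even in the plane. The reason is the classical behavior of lacunary Fourier series.

\begin{example}\label{ex:plane}
Let $T_k=100^k$ and $\sigma=\sum_{k\ge1}k^{-1}\one_{[T_k,T_k+1]}\in L^2$. Put $\beta_k(u)=B_{T_k+u}-B_{T_k}$ and $\beta_k^*=\max_{[0,1]}|\beta_k|$. On $\HH=\mathbb C$ take $\Sigma=1$ and
\[
A(x)=i\lambda x,\qquad\lambda=\pi\sum_{k\ge1}100^{-k}\one_{\{\beta_k(1)<0\}}\in[0,\pi/99].
\]
Then $e^{i\lambda t}X_t=X_0+\int_0^te^{i\lambda u}dw_u$, where the integral is defined by parts. Moreover $|\int_0^1e^{i\lambda u}d\beta_k-\beta_k(1)|\le2\lambda\beta_k^*$, and $e^{i\lambda T_k}\beta_k(1)$ has argument in $[0,\pi/99]$. So the $k$th interval contributes at least $k^{-1}(\frac12|\beta_k(1)|-\frac{2\pi}{99}\beta_k^*)$ to the real part. The variables in parentheses are i.i.d.\ with finite variance, and their mean is positive because $\E\beta_k^*\le2$. Hence $X$ is almost surely unbounded.
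\end{example}

This example relies on long pauses in the noise. The next theorem produces divergence for regular decay that is polynomially faster than square integrability requires. Recall that $A$ is \emph{demipositive} if, for some $x^\star\in\Sol$, the conditions $x_n\rightharpoonup x$, $v_n\in A(x_n)$ bounded and $\ip{v_n}{x_n-x^\star}\to0$ imply $x\in\Sol$. Every trajectory of \eqref{det} then converges weakly to a zero \cite{Bruck}. For $t\ge3$ define
\[
\rho(t):=\int_3^t\frac{s^{-\alpha-1/3}}{\log s}\,ds,\qquad r(t):=t^{2/3}\log^{3/2}t .
\]
The function $\rho$ has order $t^{2/3-\alpha}/\log t$ if $\alpha<2/3$, and order $\log\log t$ if $\alpha=2/3$.

\begin{theorem}\label{thm:lower}
Let $\sigma(t)=(1+t)^{-\alpha}$ with $1/2<\alpha\le2/3$. There are a separable Hilbert space $\HH$ and unit vectors $\Sigma,\nu\in\HH$ with the following property. For almost every path of $B$ there is a monotone $3$-Lipschitz map $A\colon\HH\to\HH$ with $A(0)=0$ such that
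\begin{enumerate}[label=(\alph*)]
\item $A$ is demipositive, so every trajectory of \eqref{det} converges weakly to a zero of $A$.
\item Every solution of \eqref{SDI} satisfies $\ip{X_t}{\nu}=\rho(t)+O(1)$. In particular, $\|X_t\|\to\infty$ and $\|\overline X_t\|\to\infty$.
\end{enumerate}
\end{theorem}

We prescribe a trajectory first and obtain the operator by extension, a device used by Genel and Lindenstrauss \cite{GL}. At time $t$ the state stores the noise of the window $[t-r(t),t+r(t)]$, and a translation brings each stored increment into the direction $\Sigma$ just as that increment arrives. The state thus gains energy. The window must be renewed by a nonlinear force, and this force is monotone because distinct windows of white noise are almost orthogonal.

\begin{proof}
Implicit constants depend only on $\alpha$ and on the cutoff $\chi$ below. All times exceed a sufficiently large deterministic $t_*$.

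\emph{Step 1: parameters and kernels.} Put $\epsilon:=\rho/\sqrt r$ and $m:=\sigma\epsilon$. We have
\[
t^{2/3-\alpha}/\log t\lesssim\rho(t)\le t^{2/3-\alpha}\log\log t,\qquad t\epsilon'(t)/\epsilon(t)\to1/3-\alpha<-1/6 .
\]
Thus $m$ and $\epsilon(t)\log t$ decrease, $\epsilon\le t^{-1/6}$ and $\sigma=o(\epsilon)$. Also $0\le-\rho''\le\rho'$. Since $\rho\log t/r=o(\sigma)$ and $\sqrt r\rho'=t^{-\alpha}\log^{-1/4}t$,
\begin{equation}\label{balance}
\epsilon^2r^{-1/2}\log t=o(m),\qquad\rho\rho'=o(m).
\end{equation}
Fix a smooth $\chi$ with compact support in $]-1,1[$ and equal to $1$ near $0$. Set $\chi_t(u)=\chi((u-t)/r(t))$ and
\[
g_t(u)=\big(\epsilon(t)+\sigma(u)\one_{u\le t}\big)\chi_t(u),\qquad
b_t(u)=-\epsilon'(t)\chi_t(u)-\big(\epsilon(t)+\sigma(u)\one_{u\le t}\big)\partial_t\chi_t(u).
\]
Both functions are supported in $[t-r(t),t+r(t)]$. With $y=(u-t)/r$ we have $-\partial_t\chi_t(u)=\chi'(y)(1+yr')/r$. This vanishes near $u=t$, so $b_t(u)$ is smooth in $t$. It follows that
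\begin{equation}\label{kernels}
g_t-g_s=\sigma\one_{]s,t]}-\int_s^tb_v\,dv,\qquad
\|g_t\|_\infty\lesssim\epsilon,\qquad\|b_t\|_\infty+\|\partial_tb_t\|_\infty\lesssim\epsilon/r .
\end{equation}
Using $\epsilon^2\int\chi_t^2=\rho^2\|\chi\|_2^2$, $\int_{-1}^0\chi\chi'=1/2$ and \eqref{balance}, we obtain
\begin{equation}\label{gain}
\int g_tb_t=-\rho\rho'\|\chi\|_2^2-\epsilon'\int_{u\le t}\sigma\chi_t^2-\int_{u\le t}(2\epsilon\sigma+\sigma^2)\chi_t\,\partial_t\chi_t=(1+o(1))\,m(t).
\end{equation}

\emph{Step 2: the trajectory.} Let $\HH_0=L^2([-1,1],d\lambda/2;\mathbb C)$, viewed as a real Hilbert space. Let $K$ be multiplication by $i\lambda$, which is skew and has norm one, and let $\phi_u(\lambda)=e^{i\lambda u}$. Then $\ip{\phi_u}{\phi_v}=\kappa(u-v)$ with $\kappa(h)=\sin h/h$. Plancherel's theorem gives
\begin{equation}\label{planch}
\int_\R\ip{\phi_u}{x}^2du\le\pi\|x\|^2,\qquad x\in\HH_0 .
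\end{equation}
Write $I_t(f)=\int f(u)\phi_{u-t}\,dB_u=e^{-tK}I_0(f)$. Let $M$ be a bounded operator and $\Xi$ an $\HH_0$-valued Wiener integral. By \eqref{var} and \eqref{planch},
\begin{equation}\label{sd}
\sd\ip{MI_t(f)}{\Xi}\le\sqrt{2\pi}\,\|M\|\,\|f\|_\infty\,(\E\|\Xi\|^2)^{1/2}.
\end{equation}
Let $\HH=\R\times\HH_0$, $\nu=(1,0)$ and $\Sigma=(0,\phi_0)$, and extend $K$ by $K\nu=0$. Define
\[
\hat Z_t=I_t(g_t),\qquad\hat F_t=I_t(b_t),\qquad Z_t=(\rho(t),\hat Z_t),\qquad F_t=(-\rho'(t),\hat F_t).
\]
By \eqref{kernels} and the stochastic Fubini theorem, the continuous versions satisfy
\begin{equation}\label{Zeq}
dZ_t=-(KZ_t+F_t)\,dt+\Sigma\,dw_t .
\end{equation}

\emph{Step 3: monotonicity on a grid.} Let $t_n=n^{4/9}$, so that $t_{n+1}-t_n$ has order $t_n^{-5/4}$. We claim that almost surely there is $n_0$ such that, for all grid points $t>s\ge t_{n_0}$,
\begin{equation}\label{firm}
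\ip{F_s}{Z_s}\ge\|F_s\|^2,\qquad\ip{F_t-F_s}{Z_t-Z_s}\ge\|F_t-F_s\|^2 .
\end{equation}
Put $h=t-s$, $\bar h=\min\{h,1\}$ and $\Pi=\ip{\hat F_t-\hat F_s}{\hat Z_t-\hat Z_s}$. Functions without an argument are evaluated at $s$, and $o(\cdot)$ refers to $s\to\infty$, uniformly in $t$. The It\^o isometry yields
\[
\E\Pi=(1-\kappa(h))\Big(\int g_tb_t+\int g_sb_s\Big)+\kappa(h)\int(g_t-g_s)(b_t-b_s).
\]
By \eqref{kernels}, $\|g_t-g_s\|_1\lesssim h\epsilon$ and $\|b_t-b_s\|_\infty\lesssim\bar h\epsilon/r$. As $h|\kappa(h)|\le\bar h$, the last term is $O(\bar h^2\epsilon^2/r)=o(\bar h^2m)$. Since $1-\kappa(h)\gtrsim\bar h^2$, \eqref{gain} gives
\begin{equation}\label{mean}
\E\Pi\gtrsim\bar h^2m .
\end{equation}

For $t=t_n$ we shall use $O(n)$ random variables indexed by grid points $s\le t$. Apply \eqref{tail} to them with $x=3\log n$. By Borel--Cantelli, for all large $n$ each inner product is within $C\log t$ standard deviations of its mean, and each squared norm is at most $C\log t$ times its mean. In particular, \eqref{kernels}, \eqref{sd} and \eqref{balance} give
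\begin{equation}\label{diag}
\ip{\hat F_s}{\hat Z_s}=\int g_sb_s+O(\epsilon^2r^{-1/2}\log s)=(1+o(1))m,\qquad\|\hat F_s\|^2\lesssim\epsilon^2r^{-1}\log s=o(m).
\end{equation}
Together with $\rho\rho'+\rho'^2=o(m)$, this proves the first inequality in \eqref{firm}.

Suppose that $h>1$. By \eqref{sd}, each of $\ip{\hat Z_t}{\hat F_s}$, $\ip{\hat Z_s}{\hat F_t}$ and $\ip{\hat Z_t}{\hat F_t}$ has standard deviation $O(\epsilon(t)\epsilon r^{-1/2})$. Since $\epsilon(t)\log t\le\epsilon\log s$, \eqref{balance} and \eqref{diag} imply
\begin{equation}\label{fluct}
|\Pi-\E\Pi|+\|\hat F_t-\hat F_s\|^2=o(\bar h^2m).
\end{equation}
Suppose now that $h\le1$. We have $\|e^{-hK}-\Id\|\le h$ and
\[
\hat Z_t-\hat Z_s=(e^{-hK}-\Id)\hat Z_s+I_t(g_t-g_s),\qquad\hat F_t-\hat F_s=(e^{-hK}-\Id)\hat F_s+I_t(b_t-b_s).
\]
Consequently, whether or not $s$ and $t$ lie on the grid,
\begin{equation}\label{incr}
\E\|\hat Z_t-\hat Z_s\|^2\lesssim h^2\rho^2+h\sigma^2,\qquad\E\|\hat F_t-\hat F_s\|^2\lesssim h^2\epsilon^2/r .
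\end{equation}
On the grid $\sigma^2/\rho^2\lesssim s^{-4/3}\log^2s=o(h)$, so the first bound is $O(h^2\rho^2)$. Applying \eqref{sd} to the two terms of $\hat F_t-\hat F_s$ gives $\sd\Pi\lesssim(h\epsilon/r)\,h\rho=h^2\epsilon^2r^{-1/2}$. Thus \eqref{fluct} holds in this case too.

By \eqref{mean} and \eqref{fluct}, $\Pi\ge\|\hat F_t-\hat F_s\|^2$ for large $s$. The first coordinates satisfy the same inequality, because $0\le\rho'(s)-\rho'(t)\le\rho(t)-\rho(s)$. This proves \eqref{firm}.

\emph{Step 4: the operator.} By \eqref{firm}, the assignments $0\mapsto0$ and $Z_{t_n}\mapsto Z_{t_n}-2F_{t_n}$, $n\ge n_0$, define a nonexpansive map. By the Kirszbraun--Valentine theorem \cite{Val}, it has a nonexpansive extension $N\colon\HH\to\HH$. Then $F=(\Id-N)/2$ satisfies $F(0)=0$, $F(Z_{t_n})=F_{t_n}$ and
\[
\ip{F(x)-F(y)}{x-y}\ge\|F(x)-F(y)\|^2,\qquad x,y\in\HH .
\]
Let $(e_j)_{j\ge1}$ be an orthonormal basis of $\{0\}\times\HH_0$ and $\psi(y)=\int_0^y\min\{1,u^6\}\,du$. Define
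\[
G(x)=\sum_{j\ge1}2^{-j}\psi(\ip{x}{e_j})\,e_j,\qquad A=K+F+G .
\]
Each of $K$, $F$ and $G$ is monotone, is $1$-Lipschitz and vanishes at $0$.

Let $x_n\rightharpoonup x$ and $\ip{A(x_n)}{x_n}\to0$. Then $F(x_n)\to0$ and $\ip{x_n}{e_j}\to0$ for each $j$. The first limit gives $F(x)=0$, since $F$ is maximal monotone. The second gives $x\in\R\nu$, whence $Kx=G(x)=0$. This proves (a).

By \eqref{Zeq}, $Z$ solves \eqref{SDI} with the additional drift $\Lambda_t:=F(Z_t)-F_t+G(Z_t)$. For $t\in[t_n,t_{n+1}]$ and $n\ge n_0$,
\[
\|\Lambda_t\|\le\|Z_t-Z_{t_n}\|+\|F_t-F_{t_n}\|+\|G(Z_t)\| .
\]
The right-hand side does not involve the extension. By \eqref{incr}, its first two terms have expectation $O(\rho t^{-5/4}+\sigma t^{-5/8})=O(t^{-13/12})$. By \eqref{planch}, $\ip{Z_t}{e_j}$ is a centered Gaussian variable of variance $O(\epsilon^2)$, so $\E\|G(Z_t)\|\lesssim\epsilon^7\le t^{-7/6}$. Hence $\Lambda$ is almost surely integrable on $[t_{n_0},\infty[$. For every solution $X$, monotonicity gives
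\[
\|X_t-Z_t\|\le\|X_{t_{n_0}}-Z_{t_{n_0}}\|+\int_{t_{n_0}}^\infty\|\Lambda_s\|\,ds,\qquad t\ge t_{n_0}.
\]
Since $\ip{Z_t}{\nu}=\rho(t)$, (b) follows.
\end{proof}

We now return to finite dimension. Let $\mathfrak R_d(T)$ be the supremum of $\|X_t\|$ over $t\le T$, over unit vectors $\Sigma\in\R^d$, and over monotone $3$-Lipschitz maps $A\colon\R^d\to\R^d$ with $A(0)=0$, where $X_0=0$. For each fixed operator in this class, the proof of \cite[Theorem 4.1(b)]{GPS} gives $\E\sup_t\|X_t\|^2\le C\|\sigma\|_2^2$ with an absolute constant.

\begin{corollary}\label{cor:finite}
Let $\sigma(t)=(1+t)^{-\alpha}$ with $1/2<\alpha\le2/3$. Almost surely there is $C<\infty$ such that
\[
\mathfrak R_d(T)\ge\rho(T)-C\qquad\text{whenever }T\ge3\text{ and }d\ge1+e^2r(T).
\]
In particular $\mathfrak R_d(\infty)\to\infty$, and $\mathfrak R_d(\infty)\ge d^{1-3\alpha/2}/\log^2d$ for all large $d$.
\end{corollary}
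\begin{proof}
Let $P_d$ be the projection onto the $d$-dimensional space $\HH_d=\spn\{\nu,\Sigma,K\Sigma,\dots,K^{d-2}\Sigma\}$. The operator $A_d=P_dA|_{\HH_d}$ belongs to the class above. Let $X^d$ be its solution from $0$, and define $T_d$ by $e^2r(T_d)=d-1$.

For $|u|\le r(T_d)$, Taylor's formula shows that $e^{uK}\Sigma$ is within $|u|^{d-1}/(d-1)!\le e^{1-d}$ of $\HH_d$. Thus $\E\|Z_t-P_dZ_t\|\lesssim e^{-d}\rho(t)$ for $t_*\le t\le T_d$. Summing over $d$, we see that $\int_{t_*}^{T_d}\|Z_t-P_dZ_t\|\,dt$ is almost surely bounded in $d$.

The path $P_dZ$ solves the equation for $A_d$ with an additional drift of norm at most $\|\Lambda_t\|+3\|Z_t-P_dZ_t\|$. Also, $\|X^d_{t_{n_0}}\|$ is bounded in $d$ by Gr\"onwall's inequality. By monotonicity, $\|X^d_t-P_dZ_t\|\le C$ on $[t_{n_0},T_d]$, which proves the first assertion. The others follow because $T_d$ has order $d^{3/2}\log^{-9/4}d$.
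\end{proof}

\section{A Pathwise Convergence Criterion}\label{sec:criterion}
From now on $\ell$ is arbitrary, and we translate a zero of $A$ to the origin. For $T=2^k$ put
\[
\eta_t:=P\Sigma(w_{T+t}-w_T),\qquad t\in[0,T].
\]
A \emph{$k$-solution} is a solution $(X,Y)$ on $[0,T]$ driven by $z=\eta$ or by $z=0$. We attach to it the quantities
\[
R:=1+\sup_{t\le T}\|X_t\|,\qquad\mathcal E:=\int_0^T\ip{X_t}{dY_t}\ge0,\qquad\Phi:=\sqrt{R^2+\mathcal E},\qquad W:=\sup_{t\le T}\Big|\int_0^t\ip{\eta_s}{dY_s}\Big| .
\]
Since $X-z=X_0-Y$ has bounded variation,
\[
\tfrac12\|X_t-z_t\|^2+\int_0^t\ip{X_s}{dY_s}=\tfrac12\|X_0\|^2+\int_0^t\ip{z_s}{dY_s}.
\]
If $\|\eta\|_\infty\le1$, we deduce that
\begin{equation}\label{energy}
\|Y_t\|\le2R,\qquad\|X_t-z_t\|^2\le\|X_0\|^2+2W,\qquad\Phi^2\le8(1+\|X_0\|^2+W).
\end{equation}
So everything depends on $W$, which replaces the stochastic integral in the usual argument.

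\begin{proposition}\label{prop:criterion}
Let $\theta_k\ge0$ satisfy $\sum_k\sqrt{\theta_k}<\infty$. Suppose that, for all large $k$, $\|\eta\|_\infty\le\theta_k$ and every $k$-solution satisfies $W\le\theta_k\Phi^2$. Then every solution of \eqref{SDI} is an almost-orbit.
\end{proposition}
\begin{proof}
For large $k$, \eqref{energy} gives $W\le16\theta_k(1+\|X_0\|^2)$. Let $(X,Y)$ and $(x,y)$ be the $k$-solutions driven by $\eta$ and by $0$ from the same point. Then $Y-y=\eta-(X-x)$, so \eqref{mono} yields
\[
\tfrac12\|X_t-x_t-\eta_t\|^2=\int_0^t\ip{Y-y}{dY-dy}\le\int_0^t\ip{\eta}{dY-dy}\le32\theta_k(1+\|X_0\|^2).
\]
For a solution $X$ of \eqref{SDI}, this means that
\[
\epsilon_k:=\sup_{2^k\le t\le2^{k+1}}\|X_t-S_A(t-2^k)X_{2^k}\|\le9\sqrt{\theta_k}\,(1+\|X_{2^k}\|).
\]
The semigroup does not increase norms, so $1+\|X_{2^{k+1}}\|\le(1+9\sqrt{\theta_k})(1+\|X_{2^k}\|)$. Thus $(X_{2^k})$ is bounded and $\sum_k\epsilon_k<\infty$. By nonexpansiveness, $\|X_t-S_A(t-2^k)X_{2^k}\|\le\sum_{j\ge k}\epsilon_j$ for all $t\ge2^k$. Hence $\delta_s\le2\sum_{j\ge k}\epsilon_j$ for $s\ge2^k$.
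\end{proof}

\section{Lipschitz Operators in Arbitrary Dimension}\label{sec:upper}
We now show that the exponent $2/3$ and the escape rate of Theorem \ref{thm:lower} cannot be increased.

\begin{theorem}\label{thm:upper}
Suppose that $\|\sigma(t)\|\le c(1+t)^{-\alpha}$ with $\alpha>1/2$. Almost surely, the following holds simultaneously for all $\HH$ and $\Sigma$, all monotone $L$-Lipschitz maps $A\colon\HH\to\HH$ with a zero $x^\star$, and all solutions $X$ of \eqref{SDI}.
\begin{enumerate}[label=(\alph*)]
\item If $\alpha>2/3$, then $\sup_t\|X_t-x^\star\|\le\|X_0-x^\star\|+C$ and $X$ is an almost-orbit. In particular, the conclusions of Lemma \ref{lem:ao} hold.
\item If $\alpha\le2/3$, then $\|X_t-x^\star\|\le\|X_0-x^\star\|+Ct^{2/3-\alpha}\log^pt$ for all $t\ge2$.
\end{enumerate}
Here $p$ is an absolute constant, and $C$ depends only on $L,\ell,c,\alpha$ and the path $w$.
\end{theorem}

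Monotonicity makes $\ip{X_t}{X_{t'}}$ nearly invariant under time shifts, as is familiar from nonlinear ergodic theory \cite{BrBr}. We combine a quantitative form of this fact with a shifting argument in the spirit of van der Corput. If $X$ correlates with the noise, then it correlates with many shifts of the noise, and Plancherel's theorem limits this.

\begin{proof}
Take $x^\star=0$, $T=2^k$ with $k$ large, and $\bar\sigma=cT^{-\alpha}$. We write $a\lessapprox b$ if $a\le Cb\log^qT$, with $q$ absolute and $C$ depending on $L,\ell,c$. By \eqref{modulus}, $\|\eta\|_\infty\lessapprox\bar\sigma\sqrt T$, so \eqref{energy} applies.

\emph{Step 1: the event.} A \emph{profile} is either $h=\one_{[0,1[}$ with $\tau=1$, or a Haar function $h=\one_{[0,\tau/2[}-\one_{[\tau/2,\tau[}$ with $\tau\in\{1,1/2,\dots,2/T\}$. For a profile and a coordinate $i\le\ell$, put
\[
\gamma_n=\bar\sigma^{-1}\tau^{-1/2}\int h(t-n\tau)\,dw^i_{T+t},\qquad0\le n<T/\tau,
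\]
and $\gamma_n=0$ for other $n$. These variables are independent centered Gaussians of variance at most one. Almost surely, for large $k$, all profiles and coordinates, all intervals $\mathcal J\subset\Z$ and all integers $j\ne0$,
\begin{equation}\label{event}
\sup_{\lambda\in\R}\Big|\sum_{n\in\mathcal J}\gamma_ne^{in\lambda}\Big|+\Big|\sum_{n\in\mathcal J}\gamma_n\gamma_{n+j}\Big|\lessapprox|\mathcal J|^{1/2}.
\end{equation}
Indeed, if $\lambda$ is restricted to a grid of mesh $T^{-5}$ in $[0,2\pi]$, there are polynomially many variables, and \eqref{tail} applies with $x=C\log T$. The derivative in $\lambda$ is at most $T^4\max_n|\gamma_n|$, which covers the other values of $\lambda$. The rest of the proof is deterministic and uses only \eqref{modulus} and \eqref{event}.

\emph{Step 2: the correlation estimate.} Let $(X,Y)$ be a $k$-solution and $a_t=A(X_t)$, so that $\|a_t\|\le LR$. Fix a profile, a coordinate and an interval $\mathcal J$, and define
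\[
\zeta(t)=\sum_{n\in\mathcal J}\gamma_nh(t-n\tau),\qquad v(s)=\int_0^T\zeta(t-s)X_t\,dt,\qquad V=\max_{s\in\R}\|v(s)\|=\|v(s_0)\| .
\]
We claim that
\begin{equation}\label{V}
V\lessapprox\sqrt\tau\,\big(T^{2/3}\Phi+\bar\sigma T^{4/3}\big).
\end{equation}
We have $v(s)=\sum_{n\in\mathcal J}\gamma_nf(s+n\tau)$ with $f(s)=\int_0^Th(t-s)X_t\,dt$. The function $f$ is supported in $[-\tau,T]$ and bounded by $\tau R$. On $[0,T-\tau]$ it satisfies $\|f\|\lessapprox\tau^2R$. This is clear if $\tau=1$. Otherwise $h$ has mean zero, and the oscillation of $X$ over a time $\tau$ is $\lessapprox\tau R+\bar\sigma\sqrt\tau\lessapprox\tau R$, because $\tau\ge1/T$. Thus $\|f\|_{L^2}^2\lessapprox T\tau^4R^2$. By Plancherel's theorem and \eqref{event}, $\|v\|_{L^2}^2\lessapprox T^2\tau^3R^2$. So there is $s_1\in[s_0,s_0+\tau T^{2/3}]$ with
\begin{equation}\label{s1}
\|v(s_1)\|^2\lessapprox\tau^2T^{4/3}R^2 .
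\end{equation}

For almost every $s$,
\[
v'(s)=-\int_0^T\zeta(t-s)a_t\,dt+b(s),\qquad b(s)=\zeta(-s)X_0-\zeta(T-s)X_T+\int_0^T\zeta(t-s)\,dz_t,
\]
where the last integral is a finite sum of increments. By \eqref{modulus}, $\|\int_0^Th(t-s)\,dz_t\|\lessapprox\bar\sigma\sqrt\tau$. The same use of Plancherel's theorem shows that the last term of $b$ has $L^2$ norm $\lessapprox\bar\sigma T$. Since $\|\zeta\|_\infty\lessapprox1$, we obtain
\begin{equation}\label{b}
\int_{s_0}^{s_1}\|b(s)\|\,ds\lessapprox\tau T^{2/3}R+\sqrt\tau\,\bar\sigma T^{4/3}.
\end{equation}
Integrating $\ip{v}{v'}$ over $[s_0,s_1]$ gives
\begin{equation}\label{shift}
\tfrac12V^2\le\tfrac12\|v(s_1)\|^2+\iint_{[0,T]^2}|Q|\,|D|+V\int_{s_0}^{s_1}\|b(s)\|\,ds,
\end{equation}
where
\[
Q(t,t')=\int_{s_0}^{s_1}\zeta(t-s)\zeta(t'-s)\,ds,\qquad D(t,t')=\tfrac12\big(\ip{a_t}{X_{t'}}+\ip{a_{t'}}{X_t}\big).
\]

We always have $|Q|\lessapprox\tau T^{2/3}$. If $|t-t'|\ge\tau$, write $s=s'+j\tau$ with $s'\in[s_0,s_0+\tau[$. For fixed $s'$, the sum over $j$ is $\pm\sum_j\gamma_{n-j}\gamma_{n'-j}$, where $n\ne n'$ and $j$ runs over an interval of at most $T^{2/3}+1$ integers. Then \eqref{event} gives $|Q|\lessapprox\tau T^{1/3}$.

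To estimate $D$, put $\Delta(t,t')=\ip{a_t-a_{t'}}{X_t-X_{t'}}$. Then $2D=\ip{a_t}{X_t}+\ip{a_{t'}}{X_{t'}}-\Delta$. Both inner products and $\Delta$ are nonnegative by monotonicity, and
\[
\iint\Delta=2T\mathcal E-2\Big\langle Y_T,\int_0^TX_t\,dt\Big\rangle\le4T\Phi^2 .
\]
Hence $\iint|D|\le3T\Phi^2$. For $0<u\le\tau$ we have $X_{t+u}-X_t=-(Y_{t+u}-Y_t)+(z_{t+u}-z_t)$, so
\[
\int_0^{T-u}\Delta(t,t+u)\,dt\le\tfrac12\|Y_u\|^2+2LRT\sup_t\|z_{t+u}-z_t\|\lessapprox\sqrt TR^2 .
\]
The integral of $|D|$ over $\{|t-t'|<\tau\}$ is therefore $\lessapprox\tau\sqrt T\Phi^2$. Altogether,
\[
\iint|Q|\,|D|\lessapprox(\tau T^{4/3}+\tau^2T^{7/6})\Phi^2\lessapprox\tau T^{4/3}\Phi^2 .
\]
Inserting this, \eqref{s1} and \eqref{b} into \eqref{shift} proves \eqref{V}.

\emph{Step 3: conclusion.} Let $\tilde\eta$ be the piecewise linear interpolation of $\eta$ with mesh $1/T$. By \eqref{modulus}, $\|\eta-\tilde\eta\|_\infty\lessapprox\bar\sigma/\sqrt T$ and $\|\tilde\eta'\|_\infty\lessapprox\bar\sigma\sqrt T$. In the definition of $W$ we may thus replace $\eta$ by $\tilde\eta$ and take $t$ to be an integer, at a cost $\lessapprox\bar\sigma\sqrt TR$. For such $t$,
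\[
\int_0^t\ip{\tilde\eta}{dY}=\ip{\eta_t}{Y_t-X_0}-\int_0^t\ip{\tilde\eta'_s}{z_s}\,ds+\int_0^t\ip{\tilde\eta'_s}{X_s}\,ds .
\]
The first term has size $\lessapprox\bar\sigma\sqrt TR$. The second has size at most $\frac12\|\eta_t\|^2+T\|\tilde\eta'\|_\infty\|\eta-\tilde\eta\|_\infty\lessapprox\bar\sigma^2T$.

The translates $h(\cdot-n\tau)$ of the profiles form an orthogonal basis of the step functions with mesh $1/T$. So the third term is the sum, over profiles and coordinates, of $\bar\sigma\tau^{-1/2}\ip{\Sigma_i}{v(0)}$. Here $\mathcal J=\Z\cap[0,t/\tau[$, and $\Sigma_i$ is the image of the $i$th basis vector. There are $O(\log T)$ summands, and \eqref{V} yields
\begin{equation}\label{work}
W\le\theta_k\Phi+\theta_k^2,\qquad\|\eta\|_\infty\le\theta_k,\qquad\theta_k:=Ck^q\,2^{k(2/3-\alpha)} .
\end{equation}
If $\alpha>2/3$, then $W\le2\theta_k\Phi^2$ for large $k$, and Proposition \ref{prop:criterion} applies.

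For every $\alpha>1/2$, \eqref{energy} and \eqref{work} give $\Phi\le C(1+\|X_0\|+\theta_k)$, and then
\[
\sup_{t\le T}\|X_t\|\le\|X_0\|+C(\theta_k+\sqrt{\theta_k}).
\]
Apply this on successive dyadic intervals to the solution of \eqref{SDI} started at $0$. On the initial interval use Gr\"onwall's inequality, which involves only $L$ and $w$. This proves both bounds for that solution. Any other solution stays within $\|X_0\|$ of it.
\end{proof}

\begin{remark}
Let $\ell=1$ and $\sigma(t)=(1+t)^{-\alpha}$ with $\alpha>1/2$. By Corollary \ref{cor:finite} and Theorem \ref{thm:upper}, almost surely $\sup_d\mathfrak R_d(\infty)$ is finite if and only if $\alpha>2/3$. Otherwise $\sup_d\mathfrak R_d(T)=T^{2/3-\alpha+o(1)}$.
\end{remark}

\section{Maximal Monotone Operators in Fixed Dimension}\label{sec:fixed}
In $\R^d$, a map that nearly preserves inner products is close to an orthogonal map. Uniform versions of this principle are classical (see, e.g., \cite{ATV}). We need a version for sums. For finitely supported sequences $p,q\colon\Z\to\R^d$, set
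\[
\Gamma(p,q):=\sum_{n,m\in\Z}\big|\ip{p_n}{p_m}-\ip{q_n}{q_m}\big| .
\]

\begin{lemma}\label{lem:rigid}
There is an orthogonal matrix $U$ with $\sum_n\|q_n-Up_n\|\le c_d\sqrt{\Gamma(p,q)}$, where $c_d=(2d)^{3/2}$.
\end{lemma}
\begin{proof}
The coordinates of $p$ and $q$ span a subspace of $l^1(\Z)$ of dimension $k\le2d$. By Auerbach's lemma and the Hahn--Banach theorem, it has a basis of unit vectors $f^1,\dots,f^k$ with biorthogonal functionals $\varphi^1,\dots,\varphi^k$ in the unit ball of $l^\infty(\Z)$. Let $\mathsf P,\mathsf Q$ be the $d\times k$ matrices with columns $\mathsf P_i=\sum_n\varphi^i_np_n$ and $\mathsf Q_i=\sum_n\varphi^i_nq_n$. Then $p_n=\sum_if^i_n\mathsf P_i$ and $q_n=\sum_if^i_n\mathsf Q_i$.

The entries of $\mathsf P^\top\mathsf P-\mathsf Q^\top\mathsf Q$ are bounded by $\Gamma$, so its operator norm is at most $k\Gamma$. Write $|\mathsf P|=(\mathsf P^\top\mathsf P)^{1/2}$. By operator monotonicity of the square root, $|\mathsf P|-|\mathsf Q|$ has operator norm at most $\sqrt{k\Gamma}$. The maximum of $\operatorname{tr}(\mathsf Q^\top U\mathsf P)$ over orthogonal $U$ is the trace norm of $\mathsf P\mathsf Q^\top$. This equals the trace norm of $|\mathsf P||\mathsf Q|$, which is at least $\operatorname{tr}(|\mathsf P||\mathsf Q|)$. For a maximizing $U$, the Frobenius norms therefore satisfy
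\[
\|\mathsf Q-U\mathsf P\|_F\le\big\||\mathsf P|-|\mathsf Q|\big\|_F\le k\sqrt\Gamma .
\]
Finally, $\sum_n\|q_n-Up_n\|\le\sum_i\|\mathsf Q_i-U\mathsf P_i\|\le k^{3/2}\sqrt\Gamma$.
\end{proof}

We apply this lemma at every dyadic time scale, after subtracting the linear response to the noise. Given orthogonal matrices $U_0,U_1,\dots$ and a sequence $\xi$, define
\[
\xi^0_n=\xi_n,\qquad\xi^{j+1}_n=U_j\xi^j_n+\xi^j_{n+2^j}.
\]
Let $N=2^J$. A sequence $\xi$ supported in $[0,N[$ is called \emph{$\mu$-flat} if $\|\xi^j_n\|\le\mu2^{j/2}$ for all $n$, all $j\le J$ and all choices of the matrices.

\begin{lemma}\label{lem:scales}
Let $\xi$ and $\zeta$ be $\mu$-flat. Let $p$ be supported in $[0,N]$ with $\|p_n\|\le R$, and put $q_n=p_{n+1}-\xi_n$. Then
\[
\Big|\sum_n\ip{\zeta_n}{p_{n+1}}\Big|\le C_d\Big(\mu\sqrt N\,R+J\mu\sqrt{\Gamma(p,q)}+J^2\mu^2N\Big).
\]
\end{lemma}
\begin{proof}
Inductively, put $q^j_n=p_{n+2^j}-\xi^j_n$ and $\Gamma_j=\Gamma(p,q^j)$, and let $U_j$ be given by Lemma \ref{lem:rigid} for the pair $(p,q^j)$. Thus $\delta^j_n:=q^j_n-U_jp_n$ satisfies $\sum_n\|\delta^j_n\|\le c_d\sqrt{\Gamma_j}$. As $\xi^j$ has at most $2N$ nonzero terms, $\sum_n\|\xi^j_n\|\le2N\mu2^{j/2}$.

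Write $n'=n+2^j$ and $D_j(n,m)=\ip{q^j_n}{q^j_m}-\ip{p_n}{p_m}$. From $q^{j+1}_n=q^j_{n'}-U_j\xi^j_n$ and $q^j_n=p_{n'}-\xi^j_n$ we get
\[
D_{j+1}(n,m)=D_j(n,m)+D_j(n',m')-\ip{\delta^j_{n'}}{U_j\xi^j_m}-\ip{\delta^j_{m'}}{U_j\xi^j_n}.
\]
Hence $\Gamma_{j+1}\le2\Gamma_j+4c_dN\mu\sqrt{2^j\Gamma_j}$. For $a_j=\sqrt{2^{-j}\Gamma_j}$ this reads $a_{j+1}^2\le a_j^2+2c_dN\mu a_j$, so
\[
a_j\le\sqrt{\Gamma(p,q)}+jc_dN\mu .
\]
Now let $s_j=2^{-j}\sum_n\ip{\zeta^j_n}{p_{n+2^j}}$. Since $p_{n'+2^j}=U_jp_{n'}+\delta^j_{n'}+\xi^j_{n'}$,
\[
|s_{j+1}-s_j|=2^{-j-1}\Big|\sum_n\ip{U_j\zeta^j_n}{\delta^j_{n'}+\xi^j_{n'}}\Big|\le\mu(c_da_j+N\mu).
\]
Also $|s_J|\le2\mu\sqrt NR$. Summing over $j<J$ gives the stated bound on $s_0$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Suppose that $\|\sigma(t)\|\le c(1+t)^{-1/2}\log^{-\beta}(2+t)$ with $\beta>4$. Almost surely, simultaneously for all $d$ and $\Sigma$ and all maximal monotone operators $A$ on $\R^d$ with $\Sol\ne\emptyset$, every solution of \eqref{SDI} is an almost-orbit. In particular, $\overline X_t$ converges to a point of $\Sol$, and so does $X_t$ if every trajectory of \eqref{det} converges to a point of $\Sol$.
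\end{theorem}
\begin{proof}
It suffices to treat one value of $d$. Let $T=2^k$, $N=T^2$, $J=2k$, $t_n=n/T$, $\bar\sigma=cT^{-1/2}\log^{-\beta}T$ and $\theta=\bar\sigma\sqrt T\log^2T$. Let $\varpi=C_\ell\bar\sigma\sqrt{\log T/T}$ be the bound in \eqref{modulus} for $\tau=1/T$.

\emph{Step 1: the event.} For $N'\le N$ let $\zeta_n=(\eta_{t_{n+1}}-\eta_{t_n})\one_{0\le n<N'}$. We claim that almost surely, for large $k$, all these sequences are $\mu$-flat with $\mu=C_{d,\ell}\,\bar\sigma T^{-1/2}\log T$, whatever the contraction $P\Sigma$.

For fixed matrices, $\zeta^j_n$ is a sum of at most $2^j$ independent Gaussian vectors, and $\E\|\zeta^j_n\|^2\le\ell\,2^j\bar\sigma^2/T$. Restrict $U_0,\dots,U_{J-1}$ and $P\Sigma$ to $N^{-2}$-nets in operator norm. Together with $j$, $n$ and $N'$, this leaves $\exp(O(\log^2T))$ cases. They are covered by \eqref{tail} with $x=C\log^2T$ and Borel--Cantelli. Passing to the nets changes $\zeta^j_n$ by at most $N(J+1)N^{-2}\varpi\le\varpi$, which proves the claim.

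\emph{Step 2: the bound on $\Gamma$.} Fix a path satisfying Step 1 and \eqref{modulus}, and fix $A$ with $0\in A(0)$. Constants may now depend on $A,d,\ell,c$. Let $k$ be so large that $\theta\le1$ and $\|\eta\|_\infty\le\theta$, and let $(X,Y)$ be a $k$-solution. By \eqref{cepa} and \eqref{energy}, $|Y|\lesssim\mathcal E+TR$. Therefore
\begin{equation}\label{osc}
\varpi|Y|\lesssim\theta\Phi^2 .
\end{equation}
Put $p_n=X_{t_n}$ for $0\le n\le N$ and $\xi_n=z_{t_{n+1}}-z_{t_n}$ for $0\le n<N$. Extend both by zero, and let $q_n=p_{n+1}-\xi_n$. The sequence $\xi$ is $\mu$-flat, and $\|q_n\|\le R$.

For $0\le n<N$ and $u\in[0,1/T]$, write $X^n_u=X_{t_n+u}$ and $Y^n_u=Y_{t_n+u}-Y_{t_n}$. The path $p_n-Y^n$ joins $p_n$ to $q_n$ and stays within $\varpi$ of $X^n$. For $0\le n,m<N$, the product rule and \eqref{mono} give
\[
D(n,m):=\ip{p_n}{p_m}-\ip{q_n}{q_m}=\int\ip{p_m-Y^m}{dY^n}+\int\ip{p_n-Y^n}{dY^m}\le e_n+e_m,
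\]
where $e_n=\int\ip{X^n}{dY^n}+\varpi|Y^n|\ge0$. Hence $|D(n,m)|\le2(e_n+e_m)-D(n,m)$. Summing over $0\le n,m<N$, we have
\[
\sum_ne_n=\mathcal E+\varpi|Y|\lesssim\Phi^2,\qquad\sum_{n,m}D(n,m)=\Big\langle Y_T,\sum_n(p_n+q_n)\Big\rangle\ge-4NR^2 .
\]
The remaining nonzero terms of $\Gamma(p,q)$ have an index equal to $-1$ or $N$, and they contribute $O(NR^2)$. We conclude that $\Gamma(p,q)\lesssim N\Phi^2$.

\emph{Step 3: conclusion.} Since $J\mu\sqrt N\lesssim\theta$, Lemma \ref{lem:scales} gives $|\sum_n\ip{\zeta_n}{p_{n+1}}|\lesssim\theta\Phi$ for every $N'$. We have $Y_{t_{n+1}}-Y_{t_n}=p_n-p_{n+1}+\xi_n$, so summation by parts yields
\[
\sum_{n<N'}\ip{\eta_{t_n}}{Y_{t_{n+1}}-Y_{t_n}}=\sum_n\ip{\zeta_n}{p_{n+1}}-\ip{\eta_{t_{N'}}}{p_{N'}}+\sum_{n<N'}\ip{\eta_{t_n}}{\xi_n}.
\]
The last sum vanishes if $z=0$. If $z=\eta$, it equals $\frac12\|\eta_{t_{N'}}\|^2-\frac12\sum_{n<N'}\|\xi_n\|^2=O(\theta^2)$. So the left-hand side is $O(\theta\Phi)$.

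For $t\le T$ and $N'=\lfloor tT\rfloor$, this Riemann sum differs from $\int_0^t\ip{\eta}{dY}$ by at most $\varpi|Y|+4R\|\eta\|_\infty$. By \eqref{osc}, $W\lesssim\theta\Phi^2$. Finally $\theta=O(k^{2-\beta})$ with $\beta>4$, so Proposition \ref{prop:criterion} and Lemma \ref{lem:ao} apply.
\end{proof}

\section{Conclusions}
We determined, on the scale of powers, how fast finite-dimensional additive Brownian noise must decay for the convergence theory of monotone inclusions to hold uniformly in the operator. In Euclidean spaces the exponent $1/2$ of \cite{GPS} survives for all maximal monotone operators with a zero, although square integrability alone does not suffice. For Lipschitz operators in Hilbert space, and for bounds independent of the dimension, the exponent is $2/3$, and the endpoint is on the divergent side.

Several questions remain open. We do not claim that the logarithmic exponent $4$ in Theorem \ref{thm:fixed} is optimal, and we have no matching upper bound for the power of $d$ in Corollary \ref{cor:finite}. Our operator has a skew part, so it would also be interesting to find the critical exponent for cocoercive operators.

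\begin{thebibliography}{99}\small
\bibitem{ATV} P. Alestalo, D. A. Trotsenko, and J. V\"ais\"al\"a. Isometric approximation. \emph{Israel J. Math.}, 125:61--82, 2001.
\bibitem{BB} J.-B. Baillon and H. Br\'ezis. Une remarque sur le comportement asymptotique des semigroupes non lin\'eaires. \emph{Houston J. Math.}, 2:5--7, 1976.
\bibitem{BS} R. I. Bo\c{t} and C. Schindler. On a stochastic differential equation with correction term governed by a monotone and Lipschitz continuous operator. \emph{Evol. Equ. Control Theory}, 14:463--493, 2025.
\bibitem{BW} F. Boukhari and M. Weber. Almost sure convergence of weighted series of contractions. \emph{Illinois J. Math.}, 46:1--21, 2002.
\bibitem{Brezis} H. Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{BrBr} H. Br\'ezis and F. E. Browder. Nonlinear ergodic theorems. \emph{Bull. Amer. Math. Soc.}, 82:959--961, 1976.
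\bibitem{Bruck} R. E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. \emph{J. Funct. Anal.}, 18:15--26, 1975.
\bibitem{Cepa} E. C\'epa. Probl\`eme de Skorohod multivoque. \emph{Ann. Probab.}, 26:500--532, 1998.
\bibitem{CC} G. Cohen and C. Cuny. On random almost periodic trigonometric polynomials and applications to ergodic theory. \emph{Ann. Probab.}, 34:39--79, 2006.
\bibitem{GPS} J. G. Garrido, P. P\'erez-Aros, and M. Staudigl. Stochastic differential inclusions driven by maximal monotone operators with empty interiors. arXiv:2602.23145, 2026.
\bibitem{GL} A. Genel and J. Lindenstrauss. An example concerning fixed points. \emph{Israel J. Math.}, 22:81--86, 1975.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{Luke} D. R. Luke, J.-C. Schnebel, M. Staudigl, J. Peypouquet, and S. Qu. Asymptotic behaviour of coupled random dynamical systems with multiscale aspects. arXiv:2601.15411, 2026.
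\bibitem{MFA} R. Maulen-Soto, J. Fadili, and H. Attouch. Stochastic differential inclusions and Tikhonov regularization for stochastic non-smooth convex optimization in Hilbert spaces. \emph{Open J. Math. Optim.}, 6: Art. 9, 2025.
\bibitem{MK} I. Miyadera and K. Kobayasi. On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces. \emph{Nonlinear Anal.}, 6:349--365, 1982.
\bibitem{PR} E. Pardoux and A. R\u{a}\c{s}canu. \emph{Stochastic Differential Equations, Backward SDEs, Partial Differential Equations}. Springer, 2014.
\bibitem{PSW} G. Peskir, D. Schneider, and M. Weber. Randomly weighted series of contractions in Hilbert spaces. \emph{Math. Scand.}, 79:263--282, 1996.
\bibitem{PS} J. Peypouquet and S. Sorin. Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. \emph{J. Convex Anal.}, 17:1113--1163, 2010.
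\bibitem{SZ} R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. \emph{Acta Math.}, 91:245--301, 1954.
\bibitem{Val} F. A. Valentine. A Lipschitz condition preserving extension for a vector function. \emph{Amer. J. Math.}, 67:83--93, 1945.
\end{thebibliography}
\end{document}
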